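\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{restated}[1]
  {\par\bigskip\noindent\textbf{Proposition~\ref{#1}.}\ \itshape}{\par}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ask}[2]{#1\!:\!#2}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\low}{\mathit{low}}
\newcommand{\Sig}[1]{\Sigma^{\mathsf{P}}_{#1}}
\newcommand{\Pii}[1]{\Pi^{\mathsf{P}}_{#1}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A Short Proof that Multi-Focused Answer Sets\\
of Communicating Normal Programs\\ Capture the Polynomial Hierarchy}
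\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In communicating answer set programming, several logic programs query one another, and their joint answer sets may be filtered by minimising the conclusions of $n$ chosen programs in turn. Bauters, Schockaert, Janssen, Vermeir and De Cock showed that, for normal programs and fixed $n$, brave reasoning under this semantics is $\Sig{n+1}$-complete and cautious reasoning is $\Pii{n+1}$-complete, and that unbounded $n$ reaches $\PSPACE$. We give a simpler proof, based on a different reduction. The answer sets are arranged in layers, and the $k$th minimisation compares only layer $k$ with layer $k-1$. The definition of the semantics then coincides with the truth definition of a quantified Boolean formula, so that no case distinction on quantifiers or parity is needed. For disjunctive programs and fixed $n$, the same reduction with a different bottom layer gives completeness one level higher. For simple programs, in contrast, brave reasoning is $\NP$-complete for every $n$.
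\end{abstract}

\section{Introduction}

Answer set programming (ASP) describes a problem by a set of rules whose stable models are the solutions \citep{gl91}. In communicating ASP the rules are divided among several component programs, each of which can ask what the others have concluded. One may then \emph{focus} on a component, keeping only those answer sets in which its conclusions are minimal. Focusing on $Q_1,\ldots,Q_n$, in that order, leaves the $(Q_1,\ldots,Q_n)$-focused answer sets.

The main theorem of \citet{bauters13}, which appeared earlier in \citet{bauters11}, says that for normal component programs each focusing step adds one level of the polynomial hierarchy. The upper bound is a routine oracle argument, and the substance is in the lower bound. Their reduction creates one answer set for each assignment to the variables of a quantified Boolean formula (QBF), labels it with the value of the matrix, and lets the components alternately prefer the labels ``false'' and ``true''. An answer set can be removed at any step, so the proof has to follow how the whole collection of survivors evolves under two kinds of step.

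The contribution of this paper is a reduction for which this analysis is unnecessary. An answer set survives a focusing step when there does \emph{not exist} a smaller survivor of the previous steps. A QBF can be written using the same operation, as
\[
\exists X_{n+1}\;\neg\exists X_n\;\cdots\;\neg\exists X_1\cdot\phi_0 .
\]
We create one layer of answer sets for $\phi_0$ and one for each subformula $\phi_k=\neg\exists X_k\cdot\phi_{k-1}$. A single rule makes layer $k-1$ smaller than layer $k$ from the point of view of $Q_k$. Each answer set is then tested at most once, and its test is the truth condition of its own subformula. This one observation gives the lower bounds for brave and for cautious reasoning, at every level and for $\PSPACE$.

Sections~\ref{sec:asp} and~\ref{sec:comm} fix the definitions. Section~\ref{sec:focus} presents the reduction and the main theorem, followed by the results for simple and disjunctive components, on which the main theorem does not depend. Section~\ref{sec:related} compares our argument with earlier ones. Complete proofs are in the appendix. The only complexity results that we import are the classical completeness theorems for QBFs.

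\section{Background on Answer Set Programming}\label{sec:asp}

A \emph{literal} is an atom $a$ or its classical negation $\neg a$. We put $\neg\neg a=a$, write $\neg L=\{\neg l\mid l\in L\}$, and let $\Lit(X)=X\cup\neg X$ for a set $X$ of atoms. An \emph{interpretation} is a set $I$ of literals that is \emph{consistent}, meaning $I\cap\neg I=\emptyset$. Throughout, $\subset$ is strict inclusion.

A \emph{disjunctive program} is a finite set of rules $\gamma\leftarrow\alpha,\mathit{not}(\beta)$. Here $\gamma,\alpha,\beta$ are finite sets of literals, the head $\gamma$ is read as a disjunction $l_1;\ldots;l_m$, and $\mathit{not}(\beta)=\{\naf l\mid l\in\beta\}$. The program is \emph{normal} if each head is a single literal, and \emph{simple} if moreover $\mathit{not}$ does not occur. A rule with an empty body is a \emph{fact}.

The \emph{reduct} $P^I$ has a rule $\gamma\leftarrow\alpha$ for each rule of $P$ with $\beta\cap I=\emptyset$. An interpretation $J$ is a \emph{model} of $P^I$ if, for each of these rules, $\alpha\subseteq J$ implies $\gamma\cap J\neq\emptyset$. An \emph{answer set} of $P$ is an interpretation $I$ that is a minimal model of $P^I$. For normal $P$ this means $I=(P^I)^\star$, where $S^\star$ is the least set of literals closed under the rules of the simple program $S$.

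A \emph{constraint} $\leftarrow\mathit{body}$ abbreviates the normal rule $f\leftarrow\naf f,\mathit{body}$, with $f$ a fresh atom. It discards the answer sets in which $\mathit{body}$ holds and has no other effect.

\section{Communicating Programs}\label{sec:comm}

We use the semantics of \citet{bauters13}. A \emph{communicating program} $\PP$ is a finite family of named \emph{component programs}. Their rule bodies are built from \emph{situated literals} $\ask{R}{l}$, read as ``component $R$ concludes $l$''. Inside component $Q$, the situated literal $\ask{Q}{l}$ is called \emph{local} and is abbreviated to $l$. Heads are always local. We call $\PP$ disjunctive, normal or simple when all its rules have the corresponding form.

An \emph{interpretation} of $\PP$ is a set $M$ of situated literals over the atoms of $\PP$ such that each \emph{projection} $M_Q=\{l\mid \ask{Q}{l}\in M\}$ is consistent.

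\begin{definition}
To form the reduct $Q^M$, evaluate in $M$ every body element of $Q$ that is non-local or begins with $\mathit{not}$. Delete the rules in which such an element is false, and delete these elements from the other rules. The interpretation $M$ is an \emph{answer set} of $\PP$ if $M_Q$ is a minimal model of $Q^M$ for every $Q\in\PP$.
\end{definition}

For normal $\PP$, whether $M$ is an answer set can be decided in polynomial time, by comparing each $M_Q$ with $(Q^M)^\star$. For disjunctive $\PP$ the question is in $\coNP$, since a violated rule or a smaller model of some $Q^M$ certifies a negative answer.

\section{Multi-Focused Answer Sets}\label{sec:focus}

\begin{definition}\label{def:focus}
Let $Q_1,\ldots,Q_n$ be components of $\PP$, which may have further components. Let $\F_0$ be the set of answer sets of $\PP$, and for $1\le k\le n$ let
\[
\F_k=\{M\in\F_{k-1}\mid \text{there is no } M'\in\F_{k-1}\text{ with } M'_{Q_k}\subset M_{Q_k}\}.
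\]
The members of $\F_n$ are the \emph{$(Q_1,\ldots,Q_n)$-focused answer sets} of $\PP$.
\end{definition}

Given $\PP$, the sequence $Q_1,\ldots,Q_n$ and a situated literal, \emph{brave reasoning} asks whether the literal belongs to some member of $\F_n$. \emph{Cautious reasoning} asks whether it belongs to every member.

Recall that $\Sig{0}=\Pii{0}=\cP$, that $\Sig{k+1}$ is $\NP$ with an oracle in $\Sig{k}$ (equivalently, in $\Pii{k}$), and that $\Pii{k+1}$ consists of the complements of the problems in $\Sig{k+1}$. We use the following classical result \citep{sm73,stockmeyer76,wrathall76}. Consider closed QBFs
\[
\exists X_{n+1}\,\forall X_n\cdots\Theta X_1\cdot p
\]
with alternating quantifiers and disjoint blocks of variables, where $p$ is in conjunctive normal form (CNF) if $\Theta=\exists$ and in disjunctive normal form if $\Theta=\forall$. Deciding their truth is $\Sig{n+1}$-complete for each fixed $n\ge0$, and $\PSPACE$-complete when $n$ is unbounded.

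Replacing each $\forall$ by $\neg\exists\neg$ turns such a formula into
\begin{equation}\label{eq:qbf}
\phi=\exists X_{n+1}\cdot\phi_n,\qquad\text{where}\quad
\phi_k=\neg\exists X_k\cdot\phi_{k-1}\quad(1\le k\le n)
\end{equation}
and $\phi_0$, which is $p$ or $\neg p$, is in CNF. Let $V=X_1\cup\dots\cup X_{n+1}$. We treat clauses as sets of literals. An \emph{assignment} is a set $\sigma\subseteq\Lit(V)$ that contains exactly one of $x,\neg x$ for each $x\in V$, and $\tau\sim_k\sigma$ means that $\tau$ and $\sigma$ agree outside $X_k$. Thus $\phi$ is true iff some assignment satisfies $\phi_n$, and
\begin{equation}\label{eq:truth}
\sigma\models\phi_k\iff\text{there is no }\tau\sim_k\sigma\text{ with }\tau\models\phi_{k-1}.
\end{equation}
We now build a program for which Definition~\ref{def:focus} reads as \eqref{eq:truth}.

\begin{definition}\label{def:red}
Let $\phi$ be as in \eqref{eq:qbf}, let $h_0,\ldots,h_n,\low$ be fresh atoms, and put $H=\{h_0,\ldots,h_n\}$. The communicating normal program $\PP_\phi$ has components $Q_0,\ldots,Q_n$. The rules of $Q_0$ are
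\begin{align}
l&\leftarrow\mathit{not}(C\setminus\{l\}) &&\text{for }l\in C,\text{ where }C=H\text{ or }C=\{x,\neg x\},\ x\in V,\label{r:choose}\\
&\leftarrow h_0,\neg c &&\text{for each clause $c$ of }\phi_0,\label{r:base}\\
\low&\leftarrow\naf h_n.\label{r:low}
\intertext{For $1\le k\le n$, the rules of $Q_k$ are}
l&\leftarrow\ask{Q_0}{l} &&\text{for }l\in H\cup\Lit(V\setminus X_k),\label{r:copy}\\
h_{k-1}&\leftarrow\ask{Q_0}{h_k}.\label{r:link}
\end{align}
\end{definition}

The rules \eqref{r:choose} pick an assignment $\sigma$ and a marker $h_j$. We call $j$ the \emph{layer}. The constraints \eqref{r:base} admit only models of $\phi_0$ to layer $0$, and \eqref{r:low} merely provides a query for cautious reasoning. Component $Q_k$ copies the choices outside $X_k$ and, by \eqref{r:link}, sees one extra atom in layer $k$. Accordingly, for $0\le j\le n$ and any assignment $\sigma$, let $M(j,\sigma)$ be the following interpretation. Its projection on $Q_0$ is $\sigma\cup\{h_j\}$, together with $\low$ if $j<n$. For $k\geq1$,
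\begin{equation}\label{eq:proj}
M(j,\sigma)_{Q_k}=\bigl(\sigma\setminus\Lit(X_k)\bigr)\cup
\begin{cases}\{h_j\}&\text{if }j\ne k,\\ \{h_{k-1},h_k\}&\text{if }j=k.\end{cases}
\end{equation}

\begin{example}
For $\exists x\,\forall y\cdot(\neg x\vee\neg y)$ we have $n=1$, $X_1=\{y\}$ and $\phi_0=x\wedge y$. The program $\PP_\phi$ has five answer sets:
\[
\begin{array}{ll}
\text{answer sets}&\text{projection on }Q_1\\ \hline
M(0,\{x,y\})&\{x,h_0\}\\
M(1,\{x,y\}),\ M(1,\{x,\neg y\})&\{x,h_0,h_1\}\\
M(1,\{\neg x,y\}),\ M(1,\{\neg x,\neg y\})\qquad&\{\neg x,h_0,h_1\}
\end{array}
\]
When we focus on $Q_1$, the first row eliminates the second. The assignments left in layer $1$ are those with $\neg x$, which are the models of $\phi_1=\neg\exists y\cdot(x\wedge y)$.
\end{example}

In general, the only strict inclusion between the marker sets in \eqref{eq:proj} is $\{h_{k-1}\}\subset\{h_{k-1},h_k\}$. Step $k$ therefore affects layer $k$ alone, where it applies the test \eqref{eq:truth}.

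\begin{proposition}\label{prop:layers}
The $(Q_1,\ldots,Q_n)$-focused answer sets of $\PP_\phi$ are exactly the interpretations $M(j,\sigma)$ with $0\le j\le n$ and $\sigma\models\phi_j$.
\end{proposition}

Hence $\phi$ is true iff some focused answer set contains $\ask{Q_0}{h_n}$, and $\phi$ is false iff every focused answer set contains $\ask{Q_0}{\low}$. Since $\PP_\phi$ can be written down in polynomial time, uniformly in $n$, all the lower bounds follow.

\begin{corollary}\label{cor:hard}
For communicating normal programs and fixed $n\geq0$, brave reasoning is $\Sig{n+1}$-hard and cautious reasoning is $\Pii{n+1}$-hard. Both are $\PSPACE$-hard when $n$ is part of the input.
\end{corollary}

The upper bounds come from reading Definition~\ref{def:focus} as an algorithm.

\begin{proposition}\label{prop:upper}
Let $d=0$ for communicating normal programs and $d=1$ for communicating disjunctive programs. For fixed $n\geq0$, brave reasoning is in $\Sig{n+1+d}$ and cautious reasoning is in $\Pii{n+1+d}$. Both are in $\PSPACE$ when $n$ is part of the input.
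\end{proposition}

Corollary~\ref{cor:hard} and Proposition~\ref{prop:upper} together give the main theorem.

\begin{theorem}[Bauters et al.]\label{thm:main}
For communicating normal programs and each fixed $n\ge0$, brave reasoning with $(Q_1,\ldots,Q_n)$-focused answer sets is $\Sig{n+1}$-complete, and cautious reasoning is $\Pii{n+1}$-complete. When $n$ is part of the input, both are $\PSPACE$-complete.
\end{theorem}

We turn to the other two kinds of component. For simple programs, \citet{bauters13} state that brave reasoning is in $\Sig{n+1}$, which is a special case of Proposition~\ref{prop:upper}, and that it is $\NP$-hard already for $n=0$. Their discussion also suggests that simple programs are as hard as normal ones under focusing. This is not so for $n\ge1$, unless the hierarchy collapses to $\NP$. The reason is that a communicating simple program with an answer set has a least one, and each focusing step just demands agreement with it.

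\begin{proposition}\label{prop:simple}
For communicating simple programs, with $n\ge0$ either fixed or part of the input, brave reasoning is $\NP$-complete and cautious reasoning is in $\cP$.
\end{proposition}

For disjunctive programs, \citet{bauters13} prove that brave reasoning is in $\Sig{n+2}$. A matching lower bound is available because the matrix enters Definition~\ref{def:red} only through the constraints \eqref{r:base}. With disjunction, admission to layer $0$ can test one further block of variables.

\begin{proposition}\label{prop:disj}
For communicating disjunctive programs and fixed $n\ge0$, brave reasoning is $\Sig{n+2}$-complete and cautious reasoning is $\Pii{n+2}$-complete.
\end{proposition}

Table~\ref{tbl} collects these results.

\begin{table}[ht]
\centering
\caption{Reasoning with $(Q_1,\ldots,Q_n)$-focused answer sets. All entries other than ``in $\cP$'' are completeness results.}\label{tbl}
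\medskip
\begin{tabular}{rcccc}
\hline\hline
&\multicolumn{2}{c}{$n$ fixed}&\multicolumn{2}{c}{$n$ part of the input}\\
components&brave&cautious&brave&cautious\\ \hline
simple&$\NP$&in $\cP$&$\NP$&in $\cP$\\
normal&$\Sig{n+1}$&$\Pii{n+1}$&$\PSPACE$&$\PSPACE$\\
disjunctive&$\Sig{n+2}$&$\Pii{n+2}$&$\PSPACE$&$\PSPACE$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

The closest work is the proof of \citet{bauters11,bauters13}, the only earlier proof of Theorem~\ref{thm:main} known to us. We keep its arrangement of one guessing component and $n$ copying components. We also keep its way of freezing a variable by copying both literals, a device known in circumscription from \citet{dk89}. Our upper bound is essentially theirs, and we claim no novelty for it.

The difference lies in what survival means. In the earlier reduction all quantifier blocks act on the same answer sets, and the value of a subformula is read from the label $\mathit{sat}$ or $\neg\mathit{sat}$ of whichever ones are left. Correctness rests on an invariant: after each step, every assignment to the outer blocks still has a surviving extension, and all its surviving extensions carry the right label. The induction step is argued once for $\forall$ and once for $\exists$, and a variant of the program handles an outermost $\forall$. Since the matrix is taken in disjunctive normal form, half of the levels also call for a dualisation. In Definition~\ref{def:red}, survival itself is the truth value. Each layer is untouched before its own step and final after it, and it does not matter whether it becomes empty. The invariant, the two cases and the second program all disappear.

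Two older ideas lie behind the layers. One is to introduce a candidate model that is minimal exactly when no witness exists. It underlies the lower bounds for a single minimisation in circumscription \citep{cadoli92,eg93}, and our markers allow it to be applied $n$ times without interference. The other is the folklore description of the losing positions of a game as those with no move to a losing position, of which \eqref{eq:truth} is an instance. Proposition~\ref{prop:disj} also uses the saturation technique of \citet{eg95}. The least answer set and the mutually supporting rules in Proposition~\ref{prop:simple} come from \citet{bauters13}.

Several neighbouring formalisms also climb the hierarchy. \citet{ceg05} show that inference from circumscriptions of nesting depth $k$ is $\Pii{k+1}$-complete, and $\PSPACE$-complete for unbounded depth. Their upper bound is the same oracle induction, while their lower bound is proved for nested abnormality theories and transferred by an embedding. They also find that nesting adds no complexity to Horn abnormality theories, which parallels Proposition~\ref{prop:simple}. Within ASP, the levels of the hierarchy are reached by sequences of preference relations \citep{vhv04}, by sequences of cooperating programs \citep{vhv06}, and by explicit quantification over answer sets \citep{art19}. Our proofs use none of these results.

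\section{Conclusions}

A focusing step and the operation $\neg\exists$ have the same logical form. Giving each subformula of a QBF its own layer of answer sets turns this resemblance into an identity, from which the hardness of multi-focused reasoning for normal programs can be read off at all levels at once. Disjunctive components add one level, because they can perform a harder test at the bottom layer. Simple components remain within $\NP$, because their least answer set, when it exists, decides every minimisation.

\appendix
\section{Result proofs}

\begin{restated}{prop:layers}
The $(Q_1,\ldots,Q_n)$-focused answer sets of $\PP_\phi$ are exactly the interpretations $M(j,\sigma)$ with $0\le j\le n$ and $\sigma\models\phi_j$.
\end{restated}

\begin{proof}
We first list the answer sets. As $Q_0$ consults no other component, the projection on $Q_0$ must be an ordinary answer set $I$ of $Q_0$. For each $C$ in \eqref{r:choose}, the reduct derives $l\in C$ iff $I\cap C\subseteq\{l\}$. So it derives exactly the members of $I\cap C$ iff $I\cap C$ is a singleton. The answer sets of $Q_0$ therefore correspond to the pairs $(j,\sigma)$, except those with $j=0$ and $\sigma\not\models\phi_0$, which \eqref{r:base} discards. Given such a pair, the reduct of each other $Q_k$ is the consistent set of facts \eqref{eq:proj}. Thus
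\begin{equation}\label{eq:F0}
\F_0=\{M(j,\sigma)\mid j\ge1\text{ or }\sigma\models\phi_0\}.
\end{equation}

Now let $1\le k\le n$ and consider \eqref{eq:proj}. Two sets of the form $\sigma\setminus\Lit(X_k)$ are equal or incomparable, and the only strict inclusion between marker sets is $\{h_{k-1}\}\subset\{h_{k-1},h_k\}$. Hence
\[
M(i,\tau)_{Q_k}\subset M(j,\sigma)_{Q_k}\iff i=k-1,\ \ j=k\ \text{ and }\ \tau\sim_k\sigma .
\]
So layer $0$ never changes, and layer $k$ changes only at step $k$, when layer $k-1$ is already final. It follows that $M(0,\sigma)\in\F_n$ iff $\sigma\models\phi_0$, and that
\[
M(k,\sigma)\in\F_n\iff\text{there is no }\tau\sim_k\sigma\text{ with }M(k-1,\tau)\in\F_n .
\]
This is the recursion \eqref{eq:truth} with the same base case, so $M(j,\sigma)\in\F_n$ iff $\sigma\models\phi_j$.
\end{proof}

\begin{restated}{prop:upper}
Let $d=0$ for communicating normal programs and $d=1$ for communicating disjunctive programs. For fixed $n\geq0$, brave reasoning is in $\Sig{n+1+d}$ and cautious reasoning is in $\Pii{n+1+d}$. Both are in $\PSPACE$ when $n$ is part of the input.
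\end{restated}

\begin{proof}
Deciding $M\in\F_0$ is in $\Pii{d}$, as observed in Section~\ref{sec:comm}. We have $M\notin\F_k$ iff $M\notin\F_{k-1}$ or some $M'\in\F_{k-1}$ has $M'_{Q_k}\subset M_{Q_k}$. This is an $\NP$ test with an oracle for $\F_{k-1}$, so by induction deciding $M\in\F_k$ is in $\Pii{k+d}$. To confirm a brave consequence or refute a cautious one, guess $M$, inspect the queried literal, and ask the oracle whether $M\in\F_n$. This is a $\Sig{n+1+d}$ procedure.

When $n$ is part of the input, replace the guesses by exhaustive search and the oracle calls by recursion. The recursion has depth at most $n+1$, and each call uses polynomial space.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining two proofs concern the other kinds of component.

\begin{restated}{prop:simple}
For communicating simple programs, with $n\ge0$ either fixed or part of the input, brave reasoning is $\NP$-complete and cautious reasoning is in $\cP$.
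\end{restated}

\begin{proof}
Compute, in polynomial time, the least set $L$ of situated literals closed under all rules of $\PP$. Every answer set is closed under these rules, and so contains $L$. If some $L_Q$ is inconsistent, there are no answer sets and both tasks are trivial.

Otherwise $L$ is an answer set. To see this, define $K$ by $K_Q=(Q^L)^\star$. Then $K\subseteq L$, because $L_Q$ is closed under $Q^L$. A rule of $Q$ whose body lies in $K\subseteq L$ is retained in $Q^L$ with its remaining body in $K_Q$, so its head is in $K_Q$. Thus $K$ is closed under all rules of $\PP$, and $K=L$.

Being the least answer set, $L$ survives every step. Step $k$ therefore keeps exactly those $M\in\F_{k-1}$ with $M_{Q_k}=L_{Q_k}$. So membership in $\F_n$ is decidable in polynomial time, and brave reasoning is in $\NP$. The cautious consequences are the members of $L$.

For hardness, take a CNF with clauses $c_1,\ldots,c_m$ over $V$ and fresh atoms $s,t_1,\ldots,t_m$. Let $Q_1,\ldots,Q_n$ have no rules, so that focusing removes nothing, and add the components
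\begin{align*}
A&=\{l\leftarrow\ask{B}{l}\mid l\in\Lit(V)\}\cup\{t_i\leftarrow l\mid 1\le i\le m,\ l\in c_i\}\cup\{s\leftarrow t_1,\ldots,t_m\},\\
B&=\{l\leftarrow\ask{A}{l}\mid l\in\Lit(V)\}.
\end{align*}
The answer sets $M$ correspond to the consistent sets $S\subseteq\Lit(V)$, through $S=M_B=M_A\cap\Lit(V)$. Moreover $s\in M_A$ iff $S$ meets every clause. Hence $\ask{A}{s}$ is a brave consequence iff the CNF is satisfiable.
\end{proof}

\begin{restated}{prop:disj}
For communicating disjunctive programs and fixed $n\ge0$, brave reasoning is $\Sig{n+2}$-complete and cautious reasoning is $\Pii{n+2}$-complete.
\end{restated}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness, use \eqref{eq:qbf} with one more block: let $\phi_0=\neg\exists Y\cdot\psi$, with $\psi$ a CNF over $V\cup Y$. Deciding the truth of $\phi$ is then $\Sig{n+2}$-complete. Take fresh atoms $w$ and $a_l$ for $l\in\Lit(Y)$. For a clause $c$ of $\psi$, let $b(c)$ be $\neg c$ with each $l\in\Lit(Y)$ replaced by $a_l$. In $Q_0$, replace \eqref{r:base} by the following rules, for all $y\in Y$, $l\in\Lit(Y)$ and clauses $c$:
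\[
a_y\,;a_{\neg y}\leftarrow{},\qquad a_l\leftarrow w,\qquad w\leftarrow b(c),\qquad w\leftarrow\naf h_0,\qquad w\leftarrow\naf w .
\]
As before, an answer set of $Q_0$ selects a pair $(j,\sigma)$. By the last rule it contains $w$, and hence every $a_l$. So each pair has one candidate, namely the former projection $M(j,\sigma)_{Q_0}$ together with $w$ and all $a_l$. The candidate is a model of its reduct.

The members of the former projection are facts of this reduct, so a smaller model must omit $w$. For $j\ge1$ this is impossible, as $w$ is a fact too. For $j=0$, a model without $w$ exists iff one can pick one of $a_y,a_{\neg y}$ for each $y$ so that, together with $\sigma$, no body $b(c)$ holds. (Picking both can only make more bodies true.) This says that $\sigma\models\exists Y\cdot\psi$.

The candidate is therefore an answer set iff $j\ge1$ or $\sigma\models\phi_0$. With the projections on $Q_0$ enlarged in this way, \eqref{eq:proj} and \eqref{eq:F0} still hold. The rest of the proof of Proposition~\ref{prop:layers} uses only these two equations, so the queries $\ask{Q_0}{h_n}$ and $\ask{Q_0}{\low}$ give the required reductions.
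\end{proof}

\begin{thebibliography}{99}

\bibitem[Amendola et~al.(2019)]{art19}
\textsc{Amendola, G., Ricca, F., and Truszczy\'nski, M.} 2019.
Beyond NP: Quantifying over answer sets.
\emph{Theory and Practice of Logic Programming 19}, 5--6, 705--721.

\bibitem[Bauters et~al.(2013)]{bauters13}
\textsc{Bauters, K., Schockaert, S., Janssen, J., Vermeir, D., and De Cock, M.} 2013.
Expressiveness of communication in answer set programming.
\emph{Theory and Practice of Logic Programming 13}, 3, 361--394. Our comments refer to the version arXiv:1109.2434.

\bibitem[Bauters et~al.(2011)]{bauters11}
\textsc{Bauters, K., Schockaert, S., Vermeir, D., and De Cock, M.} 2011.
Communicating ASP and the polynomial hierarchy.
In \emph{Proceedings of LPNMR 2011}. LNCS 6645, 67--79.

\bibitem[Cadoli(1992)]{cadoli92}
\textsc{Cadoli, M.} 1992.
The complexity of model checking for circumscriptive formulae.
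\emph{Information Processing Letters 44}, 3, 113--118.

\bibitem[Cadoli et~al.(2005)]{ceg05}
\textsc{Cadoli, M., Eiter, T., and Gottlob, G.} 2005.
Complexity of propositional nested circumscription and nested abnormality theories.
\emph{ACM Transactions on Computational Logic 6}, 2, 232--272. Preprint arXiv:cs/0207072.

\bibitem[de~Kleer and Konolige(1989)]{dk89}
\textsc{de Kleer, J. and Konolige, K.} 1989.
Eliminating the fixed predicates from a circumscription.
\emph{Artificial Intelligence 39}, 3, 391--398.

\bibitem[Eiter and Gottlob(1993)]{eg93}
\textsc{Eiter, T. and Gottlob, G.} 1993.
Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete.
\emph{Theoretical Computer Science 114}, 2, 231--245.

\bibitem[Eiter and Gottlob(1995)]{eg95}
\textsc{Eiter, T. and Gottlob, G.} 1995.
On the computational cost of disjunctive logic programming: Propositional case.
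\emph{Annals of Mathematics and Artificial Intelligence 15}, 289--323.

\bibitem[Gelfond and Lifschitz(1991)]{gl91}
\textsc{Gelfond, M. and Lifschitz, V.} 1991.
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing 9}, 365--385.

\bibitem[Stockmeyer(1976)]{stockmeyer76}
\textsc{Stockmeyer, L.~J.} 1976.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science 3}, 1, 1--22.

\bibitem[Stockmeyer and Meyer(1973)]{sm73}
\textsc{Stockmeyer, L.~J. and Meyer, A.~R.} 1973.
Word problems requiring exponential time.
In \emph{Proceedings of STOC 1973}. 1--9.

\bibitem[Van~Nieuwenborgh et~al.(2004)]{vhv04}
\textsc{Van Nieuwenborgh, D., Heymans, S., and Vermeir, D.} 2004.
On programs with linearly ordered multiple preferences.
In \emph{Proceedings of ICLP 2004}. LNCS 3132.

\bibitem[Van~Nieuwenborgh et~al.(2006)]{vhv06}
\textsc{Van Nieuwenborgh, D., Heymans, S., and Vermeir, D.} 2006.
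Cooperating answer set programming.
In \emph{Proceedings of ICLP 2006}. LNCS 4079.

\bibitem[Wrathall(1976)]{wrathall76}
\textsc{Wrathall, C.} 1976.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science 3}, 1, 23--33.

\end{thebibliography}
\end{document}
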